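# On the minimax estimation of the density-weighted average derivative under polynomial ρ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate for the density-weighted average derivative in a univariate regression model, observed along a stationary process whose maximal correlations satisfy $\rho_m\le Am^{-a}$ for some $a>0$. The regression function $f$ and the conditional third moment of the noise are bounded. The design density $g$ is Lipschitz on $[0,1]$ and vanishes at the endpoints, and $fg$ and $g'$ have Hölder–Zygmund smoothness $s_1>0$ and $s_2>0$. With $s=s_1+s_2$, the minimax root mean squared error over a class of large enough radius has the order
$$n^{-1/2}+n^{-s/(2+2s_2)}+n^{-2s/(2s+3)}+n^{-(1+a)s/(s+2)},$$
where the first term becomes $\sqrt{\ln n/n}$ if $s_1=1$. A split-sample wavelet estimator attains this rate, and the lower bound holds with Gaussian noise. In particular, the parametric rate is attainable if and only if $s_1>1$ and $s\ge\max\{3/2,\,2/(1+2a)\}$.

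**Key words and phrases:** Density-weighted average derivative, Minimax rate, Wavelets, Sample splitting, ρ-mixing.

**AMS 2000 Subject Classifications:** 62G08, 62G20, 62M10.

## 1 Introduction

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a strictly stationary process with
$$Y_t=f(X_t)+\xi_t,\qquad \mathbb E(\xi_t\mid X_t)=0,\tag{1.1}$$
where $X_t$ has a density $g$ on $[0,1]$ with $g(0)=g(1)=0$. Neither $f$ nor $g$ is known. From $Z_1,\dots,Z_n$ we wish to estimate
$$\delta=-2\int_0^1f(x)g(x)g'(x)\,dx.\tag{1.2}$$
When $f$ is absolutely continuous, $\delta$ equals the density-weighted average derivative $\mathbb E(g(X_1)f'(X_1))$. Powell *et al.* (1989) introduced this parameter to estimate index coefficients.

For independent data, the bias and variance of kernel estimators of $\delta$ are well understood; see Härdle and Tsybakov (1993), Powell and Stoker (1996), Schafgans and Zinde-Walsh (2010) and Cattaneo *et al.* (2014, 2024). The loss of the parametric rate at low smoothness is classical for quadratic functionals (Bickel and Ritov (1988), Birgé and Massart (1995)). For bilinear functionals, see Robins *et al.* (2008) and Singh *et al.* (2018). For dependent data, Robinson (1989) treats averaged derivatives under absolute regularity, which ρ-mixing does not imply, and Källberg and Seleznjev (2013) treat quadratic functionals under $m$-dependence.

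The closest work is Chesneau *et al.* (2013). They assume that $fg$ has smoothness $s_1>3/2$ and that $g'$ has smoothness $s_2>1/2$. Their wavelet estimator then has Mean Squared Error (MSE) $O(1/n)$ under independence (their Theorem 5.1), and Mean Absolute Error (MAE) $O(n^{-1/2})$ when $\sum_m\rho_m<\infty$ (their Theorem 5.2).

In this paper we keep their boundedness and boundary conditions and find the exact minimax rate for all $s_1,s_2>0$ and every polynomial bound $\rho_m\le Am^{-a}$, summable or not. Writing $s=s_1+s_2$, the result has three consequences.

- If $a\ge1/6$, an MSE of order $1/n$ is attainable exactly when $s_1>1$ and $s\ge3/2$. This case covers independence and summable coefficients.
- If $a<1/6$, the threshold $3/2$ rises to $2/(1+2a)$, whatever the estimator.
- Dependence leaves the rate unchanged for all $(s_1,s_2)$ if and only if $a\ge1/4$.

The terms of the rate that do not involve $a$ are of the kind familiar from the independent theory. Our main contribution is the term $n^{-(1+a)s/(s+2)}$, for which we know of no earlier upper or lower bound. The upper bound rests on a new inequality for the inner product of two separated ρ-mixing sums. The lower bound uses stationary processes in which temporary perturbations imitate permanent features of $f$ and $g$.

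Section 2 fixes the notation, Section 3 defines the estimator and Section 4 lists the assumptions. The results are stated in Section 5 and proved in Section 6.

## 2 Preliminaries and definitions

### 2.1 Wavelet bases on the interval

We use an orthonormal basis $\{\phi_{\tau,k}\}\cup\{\psi_{j,k};\ j\ge\tau\}$ of $\mathbb L^2([0,1])$ from Cohen *et al.* (1993), of class $\mathcal C^2$ and with $v$ vanishing moments. The scaling functions $\phi_{j,k}$, $0\le k<2^j$, form an orthonormal basis of the approximation space $\mathcal V_j$.

Two standard facts are needed. First, by scaling and compact support, every $p\in\mathcal V_j$ satisfies
$$\|p^{(l)}\|_2\le C2^{jl}\|p\|_2,\qquad\|p^{(l)}\|_\infty\le C2^{j(l+1/2)}\|p\|_2,\qquad l=0,1,2.\tag{2.1}$$
Second, if $\|F\|_\infty\le b$ and $\|F^{(v)}\|_\infty\le bK^v$, then Taylor's formula gives, for $0\le t\le v$,
$$\Big|\int_0^1F\psi_{j,k}\Big|\le Cb\,2^{-j/2}\min\{1,(K2^{-j})^v\}\le CbK^t2^{-j(t+1/2)}.\tag{2.2}$$

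### 2.2 Mixing condition

**Definition 2.1** (Kolmogorov and Rozanov (1960)). *The maximal correlation of two σ-fields is the supremum of $|\mathrm{Corr}(F,G)|$ over square-integrable $F$ and $G$ measurable with respect to the first and the second. We write $\rho_m$ for the maximal correlation of $\sigma(Z_t,\,t\le0)$ and $\sigma(Z_t,\,t\ge m)$.*

We denote by $|\cdot|$ and $\langle\cdot,\cdot\rangle$ the Euclidean norm and inner product, taken in the Hilbert–Schmidt sense for matrices. We put $x\otimes y=xy^\top$, and $\|W\|_p=(\mathbb E|W|^p)^{1/p}$ for a random vector $W$.

## 3 A split-sample wavelet estimator for δ

Let $N$ be the largest power of two with $3N\le n$, and let $\tilde Y_t=Y_t\mathbf 1\{|Y_t|\le n^{1/4}\}$. Given $\kappa\in(0,1/2)$, define $j$ by $n^\kappa\le2^j<2n^\kappa$. We set
$$\hat\delta_\kappa=-2\sum_{k=0}^{2^j-1}\hat\alpha_k\hat c_k,\qquad\hat\alpha_k=\frac1N\sum_{t=1}^N\tilde Y_t\phi_{j,k}(X_t),\qquad\hat c_k=-\frac1N\sum_{t=2N+1}^{3N}\phi_{j,k}'(X_t).\tag{3.1}$$

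**Remark 3.1.** The plug-in form is that of Chesneau *et al.* (2013), and the coefficients $\hat c_k$ go back to Prakasa Rao (1996). Here the responses are truncated and the two factors are computed on distant parts of the sample. Using separate subsamples to remove a diagonal bias is a known device for independent data; see Newey and Robins (2018).

## 4 Model assumptions

Fix $A,B,s_1,s_2>0$ and $a\in(0,\infty]$, and put $s=s_1+s_2$.

### 4.1 Assumptions on $f$, $g$ and the noise

**H1.** $X_1$ takes its values in $[0,1]$.

**H2.** $|f|\le B$, and $\mathbb E(|\xi_1|^3\mid X_1)\le B$ almost surely.

**H3.** $g$ is absolutely continuous, $g(0)=g(1)=0$, $g\le B$ and $|g'|\le B$.

The noise condition allows heteroscedasticity. It holds for some $B$ in the setting of Chesneau *et al.* (2013), where $\xi_1$ is independent of $X_1$ and has a fourth moment.

### 4.2 Assumptions on smoothness and dependence

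**H4($s_1$).** $|\int_0^1fg\,\psi_{j,k}|\le B2^{-j(s_1+1/2)}$ for all $j\ge\tau$ and all $k$.

**H5($s_2$).** $|\int_0^1g'\psi_{j,k}|\le B2^{-j(s_2+1/2)}$ for all $j\ge\tau$ and all $k$.

**H6($a$).** $\rho_m\le Am^{-a}$ for all $m\ge1$. For $a=\infty$, this means that the $Z_t$ are independent.

Let $\mathcal P=\mathcal P(s_1,s_2,a,A,B)$ be the set of laws of strictly stationary processes satisfying (1.1) and **H1**–**H6**. Since $\rho_m$ is nonincreasing, $\sum_m\rho_m\le A$ implies **H6**(1).

## 5 Main results

Define
$$\kappa_*=\min\Big\{\frac1{2+2s_2},\ \frac2{2s+3},\ \frac{1+a}{s+2}\Big\},\qquad r_n=n^{-\kappa_*s}+\begin{cases}n^{-1/2},&s_1\ne1,\\ \sqrt{\ln n/n},&s_1=1.\end{cases}$$
Note that $\kappa_*<1/2$. The risk bounds below hold for all sufficiently large $n$. Their constants depend only on the parameters of $\mathcal P$, on the basis and on $\kappa$.

### 5.1 The upper bound

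We begin with two propositions. The first is the central probabilistic estimate.

**Proposition 5.1.** *Let $(Z_t)$ be strictly stationary and satisfy **H6**($a$) with $0<a<1/4$. Let $N$ be a power of two and let $K\ge N^{2a}$. Let $U_t=U(Z_t)$ and $V_t=V(Z_t)$ be centred vectors in $\mathbb R^K$ whose covariance matrices have operator norm at most $1$, with $|U_t|,|V_t|\le N^{1/4}\sqrt K$. Then*
$$\Big\|\Big\langle\sum_{t=1}^NU_t,\sum_{t=2N+1}^{3N}V_t\Big\rangle\Big\|_2\le C(A,a)\,KN^{1-a}.$$

Applying the covariance inequality once, across the gap between the two sums, gives only $KN^{1-a/2}$. The proof doubles the exponent by also using the mixing inside each sum.

**Proposition 5.2.** *Let $\kappa\in(0,1/2)$ and $K=2^j$, with $j$ as in (3.1). Uniformly over $\mathcal P$,*
$$\|\hat\delta_\kappa-\delta\|_2\le C\bigg(K^{-s}+\Big(\frac1n\sum_{i=0}^j4^{i(1-s_1)}\Big)^{1/2}+\frac{K^{3/2}}n+\frac{K^2}{n^{1+a}}\bigg).$$

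**Theorem 5.1.** *For all $s_1,s_2,A,B>0$ and $a\in(0,\infty]$,*
$$\sup_{\mathcal P}\mathbb E\big((\hat\delta_{\kappa_*}-\delta)^2\big)\le Cr_n^2.$$

### 5.2 The lower bound

Let $\mathcal P_G$ be the part of $\mathcal P$ in which, for each $t$, the noise $\xi_t$ is standard normal and independent of $X_t$.

**Theorem 5.2.** *Let $s_1,s_2,A>0$ and $a\in(0,\infty]$. Suppose that $v>\max(s_1,s_2)$ and that $B\ge B_0$, where $B_0$ depends only on $s_1$, $s_2$ and the basis. Then there is $c>0$ such that*
$$\inf_{\tilde\delta}\sup_{\mathcal P_G}\mathbb E|\tilde\delta-\delta|\ge c\,r_n,$$
*where the infimum is over all estimators based on $Z_1,\dots,Z_n$.*

Under these conditions, $r_n$ is therefore the minimax rate for both the MAE and the root MSE, over $\mathcal P$ and over $\mathcal P_G$.

**Corollary 5.1.** *Suppose that*
$$s_1>1\qquad\text{and}\qquad s_1+s_2\ge\max\Big\{\frac32,\frac2{1+2a}\Big\}.\tag{5.1}$$
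*Then $\sup_{\mathcal P}\mathbb E((\hat\delta_\kappa-\delta)^2)\le C/n$ for $\kappa=\min\{1/3,(1+2a)/4\}$, a choice that does not involve $s_1$ or $s_2$. Under the conditions of Theorem 5.2, no estimator satisfies such a bound when (5.1) fails.*

**Remark 5.1.** Chesneau *et al.* (2013) use a resolution of order $n^{1/4}$. By Proposition 5.2, $\hat\delta_{1/4}$ has MSE $O(1/n)$ for every $a>0$ as soon as $s_1>1$ and $s\ge2$. This range contains theirs.

**Remark 5.2.** Let $\kappa_\infty$ be the value of $\kappa_*$ for $a=\infty$. If $a\ge1/4$, then $\kappa_\infty(s+2)\le1+\kappa_\infty/2\le1+a$, so $\kappa_*=\kappa_\infty$ for all $(s_1,s_2)$. If $a<1/4$, the rate is strictly slower than under independence for $s_1=1/2$ and small $s_2$.

## Conclusion

Under **H1**–**H6**, the effect of ρ-mixing on the minimax risk is the single term $n^{-(1+a)s/(s+2)}$. Outside the region (5.1), our choice of resolution uses the smoothness indices. We have not studied adaptation in that region, multivariate designs, or processes that are only α-mixing.

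## 6 Proofs

### 6.1 Auxiliary inequalities

Let $F$ and $G$ be square-integrable random vectors depending on $(Z_t)_{t\le t_0}$ and $(Z_t)_{t\ge t_0+m}$ respectively. Applying Definition 2.1 to each coordinate, and then the Cauchy–Schwarz inequality, gives
$$|\mathbb E\langle F,G\rangle-\langle\mathbb EF,\mathbb EG\rangle|\le\rho_m\|F-\mathbb EF\|_2\|G-\mathbb EG\|_2.\tag{6.1}$$

**Lemma 6.1.** *Assume **H6**($a$) and let $p\ge2$. Let $W_1,\dots,W_m$ be centred, identically distributed vectors that depend on $Z$ through successive disjoint time intervals. Then, in any dimension,*
$$\Big\|\sum_{i=1}^mW_i\Big\|_p\le C(p,A,a)\big(\sqrt m\,\|W_1\|_2+m^{1/p}\|W_1\|_p\big).$$

**Proof.** Theorem 1.1 of Shao (1995) concerns a centred real sequence, not necessarily stationary, with maximal correlations $\rho(\cdot)$. It bounds the $p$-th absolute moment of a sum of $m$ consecutive terms by
$$Cm^{p/2}e^{C\sum_i\rho(2^i)}\max_i\|W_i\|_2^p+Cm\,e^{C\sum_i\rho(2^i)^{2/p}}\max_i\|W_i\|_p^p,$$
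where the maxima are over those terms and $C=C(p,\rho(\cdot))$. Both series converge here. The constant is uniform over sequences with $\rho(m)\le Am^{-a}$: otherwise, independent finite counterexamples placed end to end would form one such sequence violating the theorem. This proves the scalar case.

For vectors, apply the scalar case to $\langle G,W_i\rangle$, conditionally on an independent standard Gaussian vector $G$, and integrate in $G$. We have $\mathbb E_G|\langle G,x\rangle|^p=c_p|x|^p$, and Minkowski's inequality gives $\mathbb E_G(\mathbb E_W\langle G,W_1\rangle^2)^{p/2}\le c_p\|W_1\|_2^p$. □

### 6.2 Proof of the upper bound

#### 6.2.1 The inner product of two separated sums

We work under the assumptions of Proposition 5.1. Put $\varrho=N^{-a}$, and let $L_0$ be the smallest power of two with $L_0\ge N^a$. A *level* is a power of two $L$ with $1\le L\le L_0$.

At level $L$, cut $\{1,\dots,N\}$ into $L$ successive blocks of equal length, and set
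$$S_i^L=\Big(\frac L{NK}\Big)^{1/2}\sum_{t\in\text{block }i}U_t,\qquad1\le i\le L.$$
Define $T_i^L$ in the same way from $V_{2N+1},\dots,V_{3N}$. We omit the superscript when the level is clear.

Every block has length at least $N^{3/4}/2$. Lemma 6.1, used with $p=2$ and with $p\ge6$, therefore gives
$$\|\mathbb E(S_i\otimes S_i)\|_{\rm op}\le C/K,\qquad\|S_i\|_p\le C_p\quad\text{for all }p<\infty,\tag{6.2}$$
and likewise for $T_i$. Let
$$\Theta_L=\Big\|\sum_iS_i^L\otimes S_i^L\Big\|_{\rm op}=\sup_{|x|=1}\Big|\sum_ix_iS_i^L\Big|^2.$$

**Lemma 6.2.** *There is $C=C(A,a)$ such that $\mathbb P(\Theta_L>CL^{3/4-a})\le CN^{-2}$ at every level. The same holds with $T$ in place of $S$.*

**Proof.** Choose an integer $q\ge1$ with $(q+1)a\ge6$. Put $m=2^q$ and $\varepsilon=\min\{a/6,1/(2m)\}$. Let $R$ be the smallest power of two with $R\ge N^\varepsilon$. Then $R$ is a level.

*The case $L\ge\sqrt R$.* By (6.2),
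$$\Theta_L\le\frac{CL}K+\Xi,\qquad\Xi=\Big|\sum_i\big(S_i\otimes S_i-\mathbb E(S_i\otimes S_i)\big)\Big|.$$
Here $L\le2K$, and Lemma 6.1 gives $\|\Xi\|_p\le C_p\sqrt L$. Hence
$$\mathbb P(\Xi>L^{3/4-a})\le C_pL^{-p(1/4-a)}.$$
Since $L\ge N^{\varepsilon/2}$, this is at most $CN^{-2}$ for a large fixed $p$.

*The case $L<\sqrt R$.* We argue in the spirit of Hoffmann-Jørgensen's inequality. Write $S_b=S_b^R$. Call two indices $b<b'$ of the same parity a *bad pair* if $|\langle S_b,S_{b'}\rangle|>1/R$. At least one whole block separates them, so (6.1) and (6.2) give
$$\mathbb E\langle S_b,S_{b'}\rangle^2=\mathbb E\langle S_b\otimes S_b,S_{b'}\otimes S_{b'}\rangle\le C/K+C\rho_{N/R}\le C(R/N)^a.$$
A given pair is thus bad with probability at most $CR^3N^{-a}\le CN^{-a/2}$. We also have $\rho_{N/R}\le CN^{-a/2}$.

An *$l$-chain* is a sequence $b_1<b_1'<\dots<b_l<b_l'$ of indices of one parity. It is bad if all the pairs $(b_i,b_i')$ are bad. Let $p_l$ be the largest probability that a given $l$-chain is bad. Applying (6.1) to the indicators of the two halves of a chain gives
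$$p_{2l}\le p_l^2+\rho_{N/R}\,p_l\le CN^{-a/2}p_l.$$
Hence $p_m\le CN^{-3}$. There are at most $R^{2m}\le4^mN$ chains of length $m$. So, with probability at least $1-CN^{-2}$, none of them is bad.

On this event, scan each parity class from left to right, collecting indices into a group. When an index would form a bad pair with a member of the current group, make it a singleton group and start a new group after it. The bad pairs found in this way form a bad chain, so there are fewer than $m$ of them in each class. We obtain at most $4m$ groups in all, none containing a bad pair.

For such a group $I$ and real numbers $y_b$,
$$\Big|\sum_{b\in I}y_bS_b\Big|^2\le\sum_{b\in I}y_b^2|S_b|^2+\frac1R\Big(\sum_{b\in I}|y_b|\Big)^2\le\sum_{b\in I}y_b^2(|S_b|^2+1).$$
Write $b\subset i$ when block $b$ of level $R$ lies in block $i$ of level $L$. Then $\sum_ix_iS_i^L=\sum_by_bS_b$, where $y_b=x_i\sqrt{L/R}$ for $b\subset i$. It follows that
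$$\Theta_L\le4m\Big(1+\max_i\frac LR\sum_{b\subset i}|S_b|^2\Big).$$
Each average on the right has bounded mean. By Lemma 6.1, it deviates from its mean by at most $C_pR^{-1/4}$ in $\mathbb L^p$. Markov's inequality with large $p$ and a union bound show that the maximum is bounded by a constant with probability at least $1-CN^{-2}$. □

**Proof of Proposition 5.1.** Set
$$\Gamma_L=L^{-2}\sum_{i,j}\mathbb E\langle S_i^L,T_j^L\rangle^2,\qquad\Gamma=\max_L\Gamma_L<\infty.$$
The assertion is $\Gamma_1\le C\varrho^2$. We prove that $\Gamma\le C\varrho^2$, using a Whitney-type decomposition around the diagonal.

Fix a level $L$. For a level $L'\ge L$, let $\mathcal N_{L'}$ be the set of pairs $(i,i')$ of level $L'$ that satisfy $|i-i'|\le1$ and lie in a common block of level $L$. Define, with all vectors taken at level $L'$,
$$Q(L')=L'^{-2}\sum_{(i,i')\in\mathcal N_{L'}}\ \sum_{(j,j')\in\mathcal N_{L'}}\mathbb E\big(\langle S_i,T_j\rangle\langle S_{i'},T_{j'}\rangle\big).\tag{6.3}$$
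Then $Q(L)=\Gamma_L$.

*Upper bound for $Q(L_0)$.* We have $Q(L_0)=L_0^{-2}\,\mathbb E\langle M_S,M_T\rangle$, where
$$M_S=\sum_{(i,i')\in\mathcal N_{L_0}}S_i\otimes S_{i'}$$
and $M_T$ is defined likewise. By (6.2), $\|\mathbb EM_S\|_{\rm op}\le CL_0/K$, so $|\mathbb EM_S|\le CL_0/\sqrt K$. Split $M_S$ into six sums, according to the value of $i'-i$ and the parity of $i$. Lemma 6.1 applies to each of them and gives $\|M_S-\mathbb EM_S\|_2\le C\sqrt{L_0}$. The same bounds hold for $M_T$. By (6.1),
$$|Q(L_0)|\le C(1/K+\rho_N/L_0)\le C\varrho^2.\tag{6.4}$$

*Upper bound for the increments.* Let $L<L'\le L_0$ and write $\mathcal N=\mathcal N_{L'}$. Let $\mathcal N^+$ be the set of pairs of level $L'$ whose parent blocks form a pair in $\mathcal N_{L'/2}$. Each vector of level $L'/2$ is the sum of its two children divided by $\sqrt2$. Hence $Q(L'/2)$ is the right side of (6.3) with $\mathcal N^+$ in place of $\mathcal N$.

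We have $\mathcal N\subset\mathcal N^+$, and the pairs in $\mathcal F=\mathcal N^+\setminus\mathcal N$ satisfy $2\le|i-i'|\le3$. The difference $Q(L'/2)-Q(L')$ is a sum over $\mathcal N^+\times\mathcal F$ plus a sum over $\mathcal F\times\mathcal N$.

Consider the first sum. The index sets are symmetric, so at the cost of a factor $2$ we may assume $j'\ge j+2$. For fixed $(j,j')$,
$$\sum_{(i,i')\in\mathcal N^+}\langle S_i,T_j\rangle\langle S_{i'},T_{j'}\rangle=\langle F_j,T_{j'}\rangle,\qquad F_j=\sum_{(i,i')\in\mathcal N^+}\langle S_i,T_j\rangle S_{i'}.$$
Each index has at most seven partners in $\mathcal N^+$, so
$$|F_j|^2\le49\,\Theta_{L'}\sum_i\langle S_i,T_j\rangle^2.$$
The vector $T_{j'}$ is centred, and its block begins more than $N/L'$ time units after all the observations entering $F_j$. By (6.1) and (6.2),
$$|\mathbb E\langle F_j,T_{j'}\rangle|\le C\varrho L'^a\|F_j\|_2.$$
Each $j$ has at most two partners $j'$. By the Cauchy–Schwarz inequality in $j$, the first sum, including its factor $L'^{-2}$, is at most
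$$C\varrho\,L'^{\,a-3/2}\Big(\mathbb E\Big[\Theta_{L'}\sum_{i,j}\langle S_i,T_j\rangle^2\Big]\Big)^{1/2}\tag{6.5}$$
in absolute value.

Outside the exceptional event of Lemma 6.2, the expectation in (6.5) is at most $CL'^{\,11/4-a}\Gamma$. Since $\Theta_{L'}\le\sum_i|S_i|^2$, the variable in square brackets has $\mathbb L^2$ norm at most $CL'^3$, by (6.2). The exceptional event therefore contributes at most $CL'^3/N\le CL'^2\varrho^2$. Thus (6.5) is at most
$$C\varrho\,L'^{-(1-4a)/8}\big(\sqrt\Gamma+\varrho\big).\tag{6.6}$$

The sum over $\mathcal F\times\mathcal N$ obeys the same bound, by the same argument with time reversed. There we take $i'\le i-2$, separate the centred vector $S_{i'}$ from all later observations, and use Lemma 6.2 for $T$.

*Conclusion.* Since $a<1/4$, the factors $L'^{-(1-4a)/8}$ have a bounded sum over the powers of two. Adding (6.4) and the increments (6.6) gives $\Gamma_L\le C\varrho^2+C\varrho\sqrt\Gamma$, with $C$ independent of $L$. Taking the maximum over $L$ and solving for $\Gamma$ gives $\Gamma\le C\varrho^2$. □

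#### 6.2.2 The risk of the estimator

**Proof of Proposition 5.2.** Let $P$ be the orthogonal projection onto $\mathcal V_j$. Put $h=fg$ and $\tilde h(x)=g(x)\mathbb E(\tilde Y_1\mid X_1=x)$. Since $|Y_1-\tilde Y_1|\le|Y_1|^3/\sqrt n$, we have $\|\tilde h-h\|_\infty\le C/\sqrt n$.

The vector $\alpha=\mathbb E\hat\alpha$ lists the coefficients of $P\tilde h$. By **H3** and integration by parts, $c=\mathbb E\hat c$ lists those of $Pg'$. We write
$$-\tfrac12(\hat\delta_\kappa-\delta)=\Big(\langle\alpha,c\rangle-\int hg'\Big)+\langle\hat\alpha-\alpha,c\rangle+\langle\alpha,\hat c-c\rangle+\langle\hat\alpha-\alpha,\hat c-c\rangle,$$
and call the four terms $E_1,\dots,E_4$.

*Upper bound for $E_1$.* By **H4** and **H5**,
$$|E_1|\le\|\tilde h-h\|_2\|g'\|_2+B^2\sum_{i\ge j}2^i2^{-i(s+1)}\le C(n^{-1/2}+K^{-s}).$$

*Upper bound for $E_2$.* This term is a centred average of the variables $\tilde Y_t(Pg')(X_t)$. Their second moment is at most $C\|g'\|_2^2$, so Lemma 6.1 gives $\|E_2\|_2\le C/\sqrt n$.

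*Upper bound for $E_3$.* In the same way, $\|E_3\|_2\le C\|(P\tilde h)'\|_2/\sqrt n$. By (2.1), $\|(P\tilde h-Ph)'\|_2\le CK/\sqrt n\le C$.

Write $Ph=\sum_{i=\tau-1}^{j-1}h_i$, where $h_{\tau-1}\in\mathcal V_\tau$ and, for $i\ge\tau$, $h_i$ is the wavelet component of level $i$. Then $h_i\in\mathcal V_{i+1}$ and $\|h_i\|_2\le C2^{-is_1}$. For $i\le l$, (2.1) gives
$$\Big|\int h_i'h_l'\Big|=\Big|[h_i'h_l]_0^1-\int h_i''h_l\Big|\le C2^{-(l-i)/2}\,2^i\|h_i\|_2\,2^l\|h_l\|_2.$$
Summing over $i$ and $l$ yields $\|(Ph)'\|_2^2\le C\sum_{i=0}^j4^{i(1-s_1)}$.

*Upper bound for $E_4$.* For a large constant $C_0$, define
$$U_t=C_0^{-1}\big(\tilde Y_t\phi_{j,k}(X_t)-\alpha_k\big)_k,\qquad V_t=(C_0K)^{-1}\big(-\phi_{j,k}'(X_t)-c_k\big)_k.$$
For $p\in\mathcal V_j$ with $\|p\|_2=1$, we have $\mathbb E(\tilde Y_1^2p(X_1)^2)\le C$ and $\mathbb E(p'(X_1)^2)\le CK^2$. So both covariance matrices have operator norm at most $1$. The sup-norm bounds in (2.1) give $|U_t|,|V_t|\le N^{1/4}\sqrt K$.

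Put $a'=\min(a,\kappa/2)<1/4$. Then **H6**($a'$) holds and $K\ge N^{2a'}$. Proposition 5.1 gives
$$\|E_4\|_2\le CK^2n^{-1-a'}\le C\big(K^2n^{-1-a}+K^{3/2}n^{-1}\big).\qquad\square$$

**Proof of Theorem 5.1.** For $\kappa=\kappa_*$ we have
$$K^{1+s_2}\le C\sqrt n,\qquad K^{s+3/2}\le Cn,\qquad K^{s+2}\le Cn^{1+a}.$$
The last two terms of Proposition 5.2 are therefore $O(K^{-s})$. The second term is $O(n^{-1/2})$ if $s_1>1$ and $O(\sqrt{\ln n/n})$ if $s_1=1$. If $s_1<1$, it is $O(K^{1-s_1}/\sqrt n)=O(K^{-s})$. □

### 6.3 Proof of the lower bound

Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $H^2$ is jointly convex, subadditive over products and bounded by the $\chi^2$ divergence, and that $H$ bounds the total variation distance.

We use the method of two fuzzy hypotheses (Tsybakov (2009), Section 2.7.4). Suppose that two priors on $\mathcal P_G$ give laws of $(Z_1,\dots,Z_n)$ within total variation $1/2$. Suppose also that, for some $x$, the event $\delta\ge x+\Delta$ has probability at least $7/8$ under one prior, and $\delta\le x-\Delta$ has probability at least $7/8$ under the other. Then the minimax MAE is at least $\Delta/8$.

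Fix a $\mathcal C^\infty$ density $g_0$ on $[0,1]$ that vanishes only at $0$ and $1$ and equals $1$ on $[1/4,3/4]$. Below, $\varepsilon\in(0,1)$ is a small constant, and the constants $C$ do not depend on it.

#### 6.3.1 A two-point bound

Let $w_0$ be a $\mathcal C^\infty$ function supported in $(1/4,3/4)$ and equal to $1$ on $[3/8,5/8]$. If $s_1>1$, let $J=2$. Otherwise, let $J$ be the largest integer with $2^{J(1+s_2)}\le\sqrt n$. Put
$$h(x)=w_0(x)\sum_{i=2}^J2^{-is_1}\sin(2\pi2^ix),\qquad b=\frac{\varepsilon}{\sqrt n\,\|h'\|_2},\qquad g_1=g_0+bh'.$$
The function $h$ is bounded uniformly in $J$. Since $0<s_1<v$, summing the first bound of (2.2) over $i$ gives $|\int h\psi_{j,k}|\le C2^{-j(s_1+1/2)}$.

Orthogonality of the cosines on $[3/8,5/8]$ gives
$$\|h'\|_2^2\ge c\sum_{i=2}^J4^{i(1-s_1)},\qquad\text{and hence}\qquad b\sum_{i=2}^J2^{i(2-s_1+s_2)}\le C\varepsilon.$$
Up to a constant, the last expression bounds $\|bh'\|_\infty$, $\|bh''\|_\infty$ and, by (2.2), the constant in **H5** for $bh''$. So $g_1$ is a density, and $g_1\ge1/2$ on the support of $h$.

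For $l=0,1$, consider independent observations with design density $g_l$, regression function $f_l=h/g_l$ and standard normal noise. Both laws belong to $\mathcal P_G$ when $B\ge B_0$. For one observation,
$$H^2\le C\big(\|g_1-g_0\|_2^2+\|f_1-f_0\|_2^2\big)\le C\varepsilon^2/n.$$
The two values of $\delta$ differ by $-2b\int hh''=2\varepsilon\|h'\|_2/\sqrt n$. The minimax MAE is therefore at least a constant times
$$n^{-1/2}\ \ (s_1>1),\qquad\sqrt{\ln n/n}\ \ (s_1=1),\qquad n^{-s/(2+2s_2)}\ \ (s_1<1).$$

This proves Theorem 5.2 when $\kappa_*=1/(2+2s_2)$. In the other cases it remains to obtain the bound $cn^{-\kappa_*s}$. From now on, let
$$K=\lceil n^{\kappa_*}\rceil\le2\sqrt n,\qquad\theta=\varepsilon K^{-(s+1)/2}.$$
We shall obtain the bound $cK\theta^2=c\varepsilon^2K^{-s}$ in each of the two remaining cases:

- **Case (i):** $\kappa_*=2/(2s+3)$, so that $\theta^2\le\varepsilon^2\sqrt K/n$.
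- **Case (ii):** $\kappa_*=(1+a)/(s+2)$, so that $\theta^2\le\varepsilon^2Kn^{-1-a}$.

#### 6.3.2 Local perturbations

Cut $[1/4,3/4]$ into $K$ equal cells, and let $w\in[0,1]$ denote the relative position within a cell. Fix a nonzero $\mathcal C^\infty$ function $u$, compactly supported in $(0,1)$ and antisymmetric about $1/2$, with $|u|,|u'|\le1$.

Assign to each cell a vector $z=(z_1,z_2)$, and set $f=z_1u'(w)$ and $g=1+z_2u(w)$ on that cell. Outside the cells, set $f=0$ and $g=g_0$. By (2.2), **H1**–**H5** hold with standard normal noise if every cell satisfies
$$|z_1|\le4\varepsilon K^{-s_1},\qquad|z_2|\le4\varepsilon K^{-1-s_2}.\tag{6.7}$$
Since $\int uu'^2=0$,
$$\delta=-2\|u'\|_2^2\sum_{\text{cells}}z_1z_2.\tag{6.8}$$

The *label* of an observation is the number of its cell, or $0$ if it lies outside the cells. Since $\int u=0$, each cell has probability $1/(2K)$, whatever the vectors $z$. Given a nonzero label, $(w,Y)$ has density
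$$p_z(w,y)=(1+z_2u(w))\,\gamma(y-z_1u'(w)),$$
where $\gamma$ is the standard normal density.

The two bounds in (6.7) may have very different sizes. The next lemma connects two priors by steps whose size is of the order of their geometric mean.

**Lemma 6.3.** *For $\iota=\pm1$ there is a finitely supported law $\pi_\iota$ of a pair $(\zeta,D)$, where $D\in\mathbb R^2$ and the "type" $\zeta$ determines a vector $z$, with the following properties.*

1. *The vector $z$ satisfies (6.7), $|z_1z_2|\le3\theta^2$ and $\mathbb E(z_1z_2)=-\iota\theta^2/2$.*
2. *$\mathbb E(D\mid\zeta)=0$ and $|D_1|,|D_2|\le2\theta$.*
3. *The law of $z+D$ does not depend on $\iota$.*

**Proof.** Assume $s_1\le1+s_2$; otherwise exchange the two coordinates. Let $M=\lceil3K^{|1+s_2-s_1|/2}\rceil$, and for $i\in\mathbb Z$ put
$$t(i)=\frac{(M-|i|)_+}{M^2},\qquad m(i)=\frac{2M+1}2\big(t(i+1)-t(i-1)\big).$$
Then $t$ is a probability mass function, $m$ vanishes for $|i|>M$, and $|m|\le3/M\le1$. Choose one of the following two rules, each with probability $1/2$.

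- Draw $i$ from $t$ and put $z=(i\theta,0)$. Let $D=\pm(\iota\theta,\theta)$ with equal probabilities.
- Draw $i$ uniformly from $\{-M,\dots,M\}$ and put $z=(i\theta,\iota m(i)\theta)$. For $e=\pm1$, let $z+D=(i\theta,e\theta)$ with probability $(1+\iota e\,m(i))/2$.

The type records $\iota$, the rule and $i$. Property 2 is immediate. We have $|z_1|\le M\theta$ and $|z_2|\le3\theta/M$, which give the two bounds in property 1. Moreover,
$$\mathbb E(z_1z_2)=\frac{\iota\theta^2}4\sum_ii\big(t(i+1)-t(i-1)\big)=-\frac{\iota\theta^2}2.$$
Finally, for $|i|\le M$, the probability that $z+D=(i\theta,e\theta)$ is
$$\frac{t(i-\iota e)}4+\frac{1+\iota e\,m(i)}{4(2M+1)}=\frac{t(i+1)+t(i-1)}8+\frac1{4(2M+1)}.\qquad\square$$

We also need an approximation of $p_{z+D}$ that is affine in $D$. With $x=y-z_1u'(w)$, put
$$q_{z,D}=p_z\,(1+\langle D,\sigma_z\rangle),\qquad\sigma_z(w,y)=\Big(u'(w)\,x\,\mathbf 1\{|x|\le1/(8\theta)\},\ \frac{u(w)}{1+z_2u(w)}\Big).$$
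Under $p_z$, the vector $\sigma_z$ is centred and has bounded second moment. For small $\varepsilon$ and $|D_1|,|D_2|\le2\theta$, we have $|\langle D,\sigma_z\rangle|\le1/2$. So $q_{z,D}$ is a density and $q_{z,D}\ge p_z/2$.

Next,
$$\frac{p_{z+D}}{p_z}=\Big(1+\frac{D_2u}{1+z_2u}\Big)\exp\big(D_1u'x-D_1^2u'^2/2\big).$$
By Taylor's formula and the Gaussian tail of $x$, this ratio differs from $1+\langle D,\sigma_z\rangle$ by $O(\theta^2)$ in $\mathbb L^2(p_z)$. Hence, for all $D,D'$ with coordinates bounded by $2\theta$,
$$H^2(q_{z,D},p_{z+D})\le C\theta^4,\qquad H^2(q_{z,D},q_{z,D'})\le C\theta^2.\tag{6.9}$$

#### 6.3.3 Case (i): independent observations

Under the prior with index $\iota$, draw the types of the cells independently from $\pi_\iota$. Given the types, let the observations be independent.

Fix a type and an integer $m\ge1$. Let $D,D'$ be independent steps of that type, and put
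$$\eta=\int\langle D,\sigma_z\rangle\langle D',\sigma_z\rangle\,p_z.$$
Then $\mathbb E\eta=0$ and $|\eta|\le C\theta^2$. The $\chi^2$ divergence of $\mathbb E(q_{z,D}^{\otimes m}\mid\zeta)$ from $p_z^{\otimes m}$ equals $\mathbb E(1+\eta)^m-1$. This is at most $Cm^2\theta^4$ when $m\theta^2\le1$. Since $H^2\le2$, the squared Hellinger distance is at most $Cm^2\theta^4$ for every $m$. By (6.9) and convexity,
$$H^2\big(\mathbb E_{\pi_\iota}p_z^{\otimes m},\ \mathbb E_{\pi_\iota}p_{z+D}^{\otimes m}\big)\le Cm^2\theta^4.$$
By Lemma 6.3, the second mixture does not depend on $\iota$.

The labels have the same law under both priors, and the cells are independent given the labels. Let $n_k$ be the number of observations in cell $k$. The two laws of the sample then satisfy
$$H^2\le C\theta^4\sum_k\mathbb En_k^2\le C\theta^4n^2/K\le C\varepsilon^4.$$
By (6.8), $\delta$ has prior mean $\iota\|u'\|_2^2K\theta^2$ and prior variance $O(K\theta^4)$. As $K\to\infty$, Chebyshev's inequality gives the required separation with $\Delta=cK\theta^2$. This settles case (i).

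#### 6.3.4 Case (ii): ρ-mixing observations

*Step 1: the processes.* Give each cell a fixed type $\zeta$ and a fixed duration $\ell\in\{0,n,2n\}$. Independently for each cell, take an i.i.d. sequence of *driving variables* $(e_t,D^t)_{t\in\mathbb Z}$. Here $e_t$ is Bernoulli with parameter $1/n$, and $D^t$ is independent of $e_t$ and has the law of $D$ given $\zeta$.

Call $t$ a *start* if $e_t=1$ and $e_{t-1}=\dots=e_{t-3n}=0$. This is a hard-core thinning of Matérn type. Distinct starts are more than $3n$ apart. Each time is a start with probability $\nu/n$, where $\nu=(1-1/n)^{3n}\in[1/64,1]$.

Put $D(t)=D^{t'}$ if there is a start $t'$ with $t'\le t<t'+\ell$, and $D(t)=0$ otherwise. Then $D(t)$ is centred, and it depends only on the driving variables at times in $(t-5n,t]$.

Independently of the driving variables, draw i.i.d. labels, giving probability $1/(2K)$ to each cell. Given all these variables, draw the observations independently as follows.

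- If the label at time $t$ is a cell, draw $(w,Y_t)$ from $q_{z,D(t)}$, using the $z$ and $D(t)$ of that cell.
- If the label is $0$, draw $X_t$ from $g_0$ conditioned to lie outside the cells, and let $Y_t$ be an independent standard normal variable.

The process is strictly stationary. Since $q_{z,D}$ is affine in $D$, we have $\mathbb Eq_{z,D(t)}=p_z$. So $Z_t$ follows exactly the Gaussian regression model of Section 6.3.2. In particular, **H1**–**H5** and (6.8) hold.

*Step 2: the mixing coefficients.* Clearly $\rho_m=0$ for $m\ge5n$. We claim that
$$\rho_1\le Cn\theta^2/K.\tag{6.10}$$
The right side is at most $C\varepsilon^2n^{-a}$, which is at most $A(5n)^{-a}$ for small $\varepsilon$. So (6.10) implies **H6**($a$), and the process belongs to $\mathcal P_G$.

Let $\Omega_k$ consist of the driving variables of cell $k$ at times in $(-5n,0]$, and let $\Omega=(\Omega_1,\dots,\Omega_K)$. The past $(Z_t)_{t\le0}$ and the future $(Z_t)_{t\ge1}$ are independent given $\Omega$. For functions $F$ of the past and $G$ of the future, it follows that
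$$\mathrm{Cov}(F,G)=\mathrm{Cov}\big(\mathbb E(F\mid\Omega),\mathbb E(G\mid\Omega)\big).$$
Hence $\rho_1\le\bar\rho^2$, where $\bar\rho$ is the maximal correlation between $\Omega$ and the whole process $Z$.

Let $\mathcal G$ be the σ-field generated by the labels, the driving variables outside $\Omega$, the observations with label $0$, and the observations with $|t|>5n$. It is independent of $\Omega$. Let $O_k$ collect the observations with label $k$ and $|t|\le5n$, and let $n_k$ be their number. Given $\mathcal G$, the pairs $(\Omega_k,O_k)$ are independent.

Work conditionally on $\mathcal G$. The law $Q_\omega$ of $O_k$ given $\Omega_k=\omega$ is a product of $n_k$ densities of the form $q_{z,D}$. So (6.9) gives $H^2(Q_\omega,Q_{\omega'})\le Cn_k\theta^2$. For a centred function $F$ of $O_k$, the Cauchy–Schwarz inequality gives
$$\Big(\int F\,dQ_\omega-\int F\,dQ_{\omega'}\Big)^2\le2H^2(Q_\omega,Q_{\omega'})\int F^2\,d(Q_\omega+Q_{\omega'}).$$
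Average over independent $\omega$ and $\omega'$. This shows that the conditional maximal correlation $\bar\rho_k$ between $\Omega_k$ and $O_k$ satisfies $\bar\rho_k^2\le Cn_k\theta^2$. Related bounds through the Hellinger diameter appear in Ordentlich and Polyanskiy (2022).

We now use an averaged form of the tensorization argument of Witsenhausen (1975). Let $G$ be a centred function of $\Omega$, with Hoeffding decomposition $G=\sum_{I\ne\emptyset}G_I$ over the subsets $I$ of $\{1,\dots,K\}$. This decomposition does not depend on $\mathcal G$.

Given $\mathcal G$, conditional expectation with respect to $O=(O_k)_k$ is a tensor product of $K$ operators. The $k$-th operator preserves constants and maps centred functions to centred functions, with norm $\bar\rho_k\le1$ on the latter. The images of the $G_I$ are therefore orthogonal, and
$$\big\|\mathbb E(G\mid O,\mathcal G)\big\|_2^2\le\sum_{I\ne\emptyset}\|G_I\|_2^2\ \mathbb E\prod_{k\in I}\bar\rho_k^2\le\|G\|_2^2\max_k\mathbb E\bar\rho_k^2.$$
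The process $Z$ is measurable with respect to $(O,\mathcal G)$, and $\mathbb En_k=(10n+1)/(2K)$. Hence $\bar\rho^2\le Cn\theta^2/K$, which proves (6.10).

*Step 3: the priors.* For $\iota=\pm1$, choose $(\zeta,\ell)$ independently for each cell according to the following table.

| Probability | Type drawn from | Duration $\ell$ |
|---|---|---|
| $1/(2+\nu)$ | $\pi_\iota$ | $2n$ |
| $1/(2+\nu)$ | $\pi_{-\iota}$ | $n$ |
| $\nu/(2+\nu)$ | $\pi_\iota$ | $0$ |

By (6.8) and Lemma 6.3, $\delta$ has prior mean $\iota\frac\nu{2+\nu}\|u'\|_2^2K\theta^2$ and prior variance $O(K\theta^4)$. The separation condition therefore holds with $\Delta=cK\theta^2$.

*Step 4: the law of the sample.* Consider the path $(z+D(t))_{1\le t\le n}$ of one cell. Let $\mathcal L_{\iota,\ell}$ be its law when the type is drawn from $\pi_\iota$ and the duration is $\ell$. Let $\mu$ be the law of the constant path $z+D$. By Lemma 6.3, $\mu$ does not depend on $\iota$.

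Let $\ell\in\{n,2n\}$. Only starts in $[2-\ell,n]$ affect the path, and this interval contains at most one start. There are three possibilities for its position.

- A start in $[2,n]$ perturbs one of the $n-1$ proper final segments of $\{1,\dots,n\}$.
- A start in $[2-\ell,n-\ell]$ perturbs one of the $n-1$ proper initial segments.
- A start in $[n-\ell+1,1]$ perturbs the whole window.

Each proper initial or final segment has probability $\nu/n$ for both durations. The whole window is perturbed with probability $(\ell-n+1)\nu/n$. Consequently,
$$\mathcal L_{\iota,2n}=\mathcal L_{\iota,n}+\nu(\mu-\mathcal L_{\iota,0}).$$
Under the prior with index $\iota$, the path has law
$$\frac{\mathcal L_{\iota,2n}+\mathcal L_{-\iota,n}+\nu\mathcal L_{\iota,0}}{2+\nu}=\frac{\mathcal L_{1,n}+\mathcal L_{-1,n}+\nu\mu}{2+\nu},$$
which does not depend on $\iota$.

Suppose that the observations were drawn from $p_{z+D(t)}$ in place of $q_{z,D(t)}$. The law of the sample would then depend only on the law of the $K$ independent paths, so it would be the same under both priors. By (6.9), this replacement changes each law of the sample by at most
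$$C\sqrt n\,\theta^2\le C\varepsilon^2Kn^{-1/2-a}\le C\varepsilon^2$$
in Hellinger distance. For small $\varepsilon$, the two actual laws are thus within total variation $1/2$. This settles case (ii) and completes the proof of Theorem 5.2. □

**Proof of Corollary 5.1.** For the stated $\kappa$, condition (5.1) says that $s_1>1$ and $\kappa s\ge1/2$. All four terms of Proposition 5.2 are then $O(n^{-1/2})$. Conversely, $r_n=O(n^{-1/2})$ holds only if $s_1\ne1$ and $\kappa_*s\ge1/2$. These two conditions together are equivalent to (5.1), so Theorem 5.2 gives the second assertion. □
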